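# When Locality Forces Pseudo-Codewords: A Characterization of Graph-Cover Decoding of Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-cover decoding (GCD) was proposed as a model of message-passing decoding because a local algorithm behaves identically on a Tanner graph and on its covers. We ask what this invariance actually implies. By itself it does not force pseudo-codewords: a cover-invariant decoder can agree with maximum-likelihood decoding on almost every input. We identify two further requirements under which GCD becomes a true limit.

The first is convexity. On regular Tanner graphs, every symmetric, cover-invariant decoder that decodes the noiseless vector and has convex decision regions succeeds only where GCD succeeds. No objective function and no bound on the number of iterations is assumed. We determine exactly which connected Tanner graphs have this property on all their covers, and we obtain an axiomatic characterization of GCD for them.

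The second is tolerance to every noise that lies below white Gaussian noise in the convex order. For a regular code and any symmetric decoder whose number of iterations is less than a quarter of the girth, the worst-case failure probability of a bit is at least the bit error rate of GCD under white noise. For node degrees at least three we find the exact noise threshold of this problem. It is attained by a weighted min-sum algorithm.

## 1 Introduction

Low-density parity-check (LDPC) codes [1] are usually decoded by message-passing iterative decoding (MPID), for example by the sum-product algorithm (SPA) or the min-sum algorithm (MSA). The first iterations of these algorithms can be analyzed with computation trees [2] and density evolution [3]. For the eventual behavior on a given graph, Vontobel and Koetter [4] proposed a geometric model. MPID produces the same messages on a Tanner graph as on any finite cover, so they let the codewords of all finite covers compete. They proved that the resulting graph-cover decoder is equivalent to the linear programming decoder of Feldman, Wainwright, and Karger [5], and that its failures are described by the fundamental cone.

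The step from invariance under covers to vulnerability to pseudo-codewords is a modeling assumption in [4]. It is not a theorem, and MPID can succeed where GCD fails. This suggests a question that, to our knowledge, has not been asked:

> Among all decoders that are invariant under graph covers, which ones are really limited by the fundamental cone, and what must the others give up?

We answer it for regular codes in two settings.

In the first setting the decoder is arbitrary. We show that if it is symmetric, cover-invariant, and correct on the noiseless vector, and if its decision regions are convex, then they are contained in those of GCD. The proof uses an aspect of locality that plays no role in [4]: one graph can cover another in many different ways, and the decoder is not told which way is meant.

In the second setting the number of iterations is less than a quarter of the girth, and nothing is assumed about the shape of the decision regions. We show that whatever such a decoder gains over GCD on the additive white Gaussian noise channel (AWGNC) is lost under a suitable noise that is *weaker* than the Gaussian one in the convex order. This holds on the given graph, without passing to a cover.

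The paper is organized as follows. Sec. 1.1 works through a code of length seven and Sec. 1.2 fixes notation. Sec. 2 defines local and consistent decoders, and Sec. 3 characterizes GCD among them. Sec. 4 treats finitely many iterations. Sec. 5 discusses earlier work and the ideas taken from it, and Sec. 6 concludes. The proofs are in the appendix.

### 1.1 Motivating Example

Let $\mathsf T$ be the Tanner graph whose variable nodes are the seven points of the Fano plane and whose checks are its seven lines. The non-zero codewords are the complements of lines. Let $\ell=\{1,2,3\}$ be a line and put
$$\omega=(2,2,2,1,1,1,1),\qquad \lambda=(-2,-2,-2,3,3,3,3).$$
The vector $\omega$ is a minimal pseudo-codeword [9]. Under the log-likelihood ratio (LLR) vector $\lambda$, each non-zero codeword has cost $2$ or $12$, so maximum-likelihood decoding (MLD) returns $\mathbf 0$. Since $\langle\omega,\lambda\rangle=0$, the zero word is not the unique winner under GCD.

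Write $a\boxplus b=\operatorname{sign}(ab)\min(|a|,|b|)$. The MSA has three kinds of variable-to-check messages: $p$ from a point of $\ell$ to $\ell$, $q$ from a point of $\ell$ to another line, and $r$ from a point outside $\ell$. They evolve by
$$(p,q,r)\mapsto\big(-2+2|r|,\ -2+|p|+|r|,\ 3+2(q\boxplus r)\big),$$
which gives
$$(-2,-2,3),\ (4,3,-1),\ (0,3,1),\ (0,-1,5),\ (8,3,1),\ (0,7,5),\ (8,3,13).$$
From here on, a smallest message $m>2$ is followed by a smallest message of at least $2m-2$. Hence the MSA converges to $\mathbf 0$. By continuity it still does so when the entries $-2$ are slightly decreased, although GCD then strictly prefers $\omega$ to $\mathbf 0$. So a local algorithm can beat GCD.

Now take the LLR vector $(-3,1,1,1,1,1,1)$. Let $a$ be the message sent by point $1$. Let $b$ and $c$ be the messages from another point to a line containing and avoiding point $1$, respectively. The recursion
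$$(a,b,c)\mapsto\big(-3+2|b|,\ 1+2|c|,\ 1+(a\boxplus b)+|c|\big)$$
reaches $(19,19,13)$ in five steps, and again the MSA converges to $\mathbf 0$. By symmetry the entry $-3$ can be placed anywhere. Place it in turn on the four points of a codeword and average the four vectors. The average vanishes on that codeword, so it cannot be decoded. Thus the decision region of the MSA is not convex.

The second observation used the automorphisms of the Fano plane. We will see that covers can replace automorphisms. On regular graphs, the first phenomenon always entails the second on some cover.

### 1.2 Notation

Tanner graphs are finite and simple, with variable degrees at least one and check degrees at least two. A Tanner graph is $(j,k)$-regular if these degrees are $j$ and $k$, respectively. Vectors are indexed by the $n$ variable nodes, and $\mathcal C(\mathsf T)$ is the code of $\mathsf T$. For a binary vector $x$ we define $\lambda^x$ by $(\lambda^x)_i=(-1)^{x_i}\lambda_i$.

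Homomorphisms send variable nodes to variable nodes and checks to checks. An *immersion* is a homomorphism that is injective on the neighborhood $\partial v$ of each node $v$. A *covering map* $\phi:\tilde{\mathsf T}\to\mathsf T$ is a surjective homomorphism that is bijective on each neighborhood. It is an $M$-cover if all fibers have size $M$. The *lift* of $\lambda$ is $\lambda\circ\phi$.

We use the following facts from [4, Secs. 2, 4, and 5]. The fundamental polytope $\mathcal P(\mathsf T)$ consists of the $\omega\in[0,1]^n$ whose restriction to each check is a convex combination of even-weight words. Each vertex is rational and is the fiberwise average of a codeword in some $M$-cover. GCD returns a minimizer $\hat\omega(\lambda)$ of $\langle\omega,\lambda\rangle$ over $\mathcal P(\mathsf T)$. The conic hull of $\mathcal P(\mathsf T)$ is the fundamental cone
$$\mathcal K(\mathsf T)=\Big\{\omega\ge 0\ :\ \omega_i\le\sum_{i'\in\partial c\setminus\{i\}}\omega_{i'}\ \text{ for all checks } c \text{ and all } i\in\partial c\Big\}.$$
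The restriction of any $\omega\in\mathcal K(\mathsf T)$ to a check is a non-negative combination of weight-two words. Non-zero vectors on extreme rays of $\mathcal K(\mathsf T)$ are *minimal pseudo-codewords*. The pseudo-weight of $\omega$ is $\|\omega\|_1^2/\|\omega\|_2^2$.

Throughout, $G$ denotes a standard Gaussian vector.

## 2 Local and Consistent Decoders

All decoders in this paper treat the codewords symmetrically. Such a decoder is determined by the set of inputs on which it returns $\mathbf 0$.

**Definition 1.** A *decoder* on a class of Tanner graphs assigns to each graph $\mathsf T$ in the class a set $\mathcal D(\mathsf T)\subseteq\mathbb R^n$ that contains $\mathbf 1$ and for which the sets
$$\mathcal D(\mathsf T)^x=\{\lambda^x:\lambda\in\mathcal D(\mathsf T)\},\qquad x\in\mathcal C(\mathsf T),$$
are pairwise disjoint. It returns $x$ on $\mathcal D(\mathsf T)^x$ and declares a failure outside these sets.

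- The decoder is *local* if, for every covering map $\phi:\tilde{\mathsf T}\to\mathsf T$ within the class, $\lambda\in\mathcal D(\mathsf T)$ holds if and only if $\lambda\circ\phi\in\mathcal D(\tilde{\mathsf T})$.
- The decoder is *consistent* if every $\mathcal D(\mathsf T)$ is convex. □

For a scale-invariant decoder, consistency has a direct meaning. If two receptions are each decoded to $x$, then so is the sum of their LLR vectors.

We will often use the following consequence of disjointness:
$$\text{no vector in }\mathcal D(\mathsf T)\text{ vanishes on the support of a non-zero codeword.}\tag{1}$$

**Example 2.** Run the MSA or the SPA with the parallel schedule. Let $\mathcal D(\mathsf T)$ be the set of inputs for which, from some iteration on, all bit decisions strictly favor $0$. This is a local decoder. So is the damped SPA of [4, Sec. 1.1].

GCD, with ties and fractional outputs counted as failures, has the region
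$$\mathcal D_{\rm GCD}(\mathsf T)=\{\lambda:\langle\omega,\lambda\rangle>0\text{ for all }\omega\in\mathcal K(\mathsf T)\setminus\{\mathbf 0\}\}.$$
It is consistent. It is also local, because summation over fibers maps $\mathcal K(\tilde{\mathsf T})\setminus\{\mathbf 0\}$ onto $\mathcal K(\mathsf T)\setminus\{\mathbf 0\}$.

MLD is consistent but not local. □

**Example 3.** Locality alone costs nothing on the AWGNC. Put $\lambda$ in $\mathcal D(\mathsf T)$ if both of the following hold:

- $\lambda_i+\lambda_{i'}\ne0$ for all $i,i'$, including $i=i'$.
- For every non-zero codeword $x$ that is constant on the level sets of $|\lambda|$, the *distinct* values of $\lambda$ on the support of $x$ have a positive sum.

Both conditions hold for $\lambda$ if and only if they hold for a lift, and they hold for $\mathbf 1$. Suppose they hold for both $\lambda$ and $\lambda^x$. The first condition makes $x$ constant on the level sets of $|\lambda|$, and the second then forces $x=\mathbf 0$. So this is a local decoder. It agrees with MLD whenever the $|\lambda_i|$ are distinct and non-zero. □

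## 3 A Characterization of Graph-Cover Decoding

**Definition 4.** The *profile* of a variable node is the multiset of the degrees of its checks. A Tanner graph is *uniform* if all variable nodes have the same profile. □

Regular graphs are uniform, and so are covers of uniform graphs.

It is shown in [4] that a pseudo-codeword of negative cost becomes a codeword of negative total cost in some cover. A decoder that does not claim to maximize likelihood is free to ignore such a codeword. The next proposition spreads the cost evenly, so that every bit in the support of the codeword votes for it.

**Proposition 5.** *Let $\mathsf T$ be uniform. There are a Tanner graph $\hat{\mathsf T}$ and covering maps $\phi_1,\dots,\phi_N:\hat{\mathsf T}\to\mathsf T$ with the following property. For every minimal pseudo-codeword $\omega$ of $\mathsf T$ there is a non-zero codeword $\hat x$ of $\hat{\mathsf T}$ such that*
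$$\frac1N\sum_{a=1}^N\lambda_{\phi_a(v)}=\frac{\langle\omega,\lambda\rangle}{\|\omega\|_1}\qquad\text{for all }\lambda\in\mathbb R^n\text{ and all }v\in\operatorname{supp}(\hat x).\tag{2}$$

*Proof:* See Sec. A.1. □

To single out GCD we need a condition that excludes decoders which declare failures needlessly.

**Definition 6.** A decoder is *decisive* if, for every $\mathsf T$ and $\lambda$, the lift of $\lambda$ to some $M$-cover lies in the closure of the decision region of some codeword of that cover. □

**Proposition 7.** *Consider decoders on the class of all finite covers of a Tanner graph $\mathsf T_0$.*

*(a) If $\mathsf T_0$ is uniform, every local and consistent decoder satisfies $\mathcal D(\mathsf T)\subseteq\mathcal D_{\rm GCD}(\mathsf T)$ for all $\mathsf T$ in the class.*

*(b) If $\mathsf T_0$ is uniform, GCD is the unique decoder that is local, consistent, and decisive.*

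*(c) If $\mathsf T_0$ is connected and not uniform, the conclusion of (a) is false.*

*Proof:* See Sec. A.2. □

For a given $\mathsf T$, part (a) uses convexity on a single graph. That graph can be $\hat{\mathsf T}$ or any cover of it. In particular, it is enough to assume consistency on graphs of large girth.

The pseudo-weight bound of [4, Sec. 7] now applies to a whole class of decoders.

**Corollary 8.** *Let $3\le j<k$. On the AWGNC with inputs $\pm1$ and noise variance $\sigma^2$, every local and consistent decoder on the class of $(j,k)$-regular graphs has block error probability at least $Q(\sqrt{\beta' n^\beta}/\sigma)$ at length $n$. Here $Q$ is the Gaussian tail function, failures count as errors, and*
$$\beta'=\Big(\frac{j(j-1)}{j-2}\Big)^2,\qquad \beta=\frac{2\log(j-1)}{\log((j-1)(k-1))}<1 .$$

*Proof:* By [4, Sec. 7] there is a non-zero pseudo-codeword of pseudo-weight $w\le\beta' n^\beta$. Its cost is non-positive with probability $Q(\sqrt w/\sigma)$. Apply Prop. 7(a). □

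One might hope to escape Prop. 7 with regions that are unions of a few convex sets. However, a local decoder that so much as reaches the boundary of the GCD region needs exponentially many pieces.

**Proposition 9.** *Let $\mathsf T$ be connected and $(j,k)$-regular with $j,k\ge3$, and let $\mathcal D$ be a local decoder on its covers. Assume that $\langle\omega,\lambda\rangle=0$ for some $\lambda\in\mathcal D(\mathsf T)$ and some minimal pseudo-codeword $\omega$. Then there are a constant $c>0$ and connected covers $\mathsf T_L$ of lengths $n_L\to\infty$ such that $\mathcal D(\mathsf T_L)$ is not a union of fewer than $2^{cn_L}$ convex sets.*

*Proof:* See Sec. A.3. □

By the intermediate value theorem, the assumption holds whenever $\mathcal D(\mathsf T)$ is connected and not contained in $\mathcal D_{\rm GCD}(\mathsf T)$. By Sec. 1.1 it also holds for the MSA on the Fano graph.

## 4 Finitely Many Iterations and Dominated Noise

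Prop. 7 does not apply to the MSA, which is not consistent. In this section we move convexity from the decoder to the noise. The resulting bounds cover the SPA and the MSA as long as the number of iterations is less than a quarter of the girth.

### 4.1 Dominated Noise

When $x$ is sent, the receiver observes $(\mathbf 1+Z)^x$, where $Z$ is independent of $x$. This is an output-symmetric channel, possibly with memory. The AWGNC is the case $Z=\sigma G$.

**Definition 10.** An integrable random vector $Z$ is *$\sigma$-dominated* if $\operatorname E h(Z)\le\operatorname E h(\sigma G)$ for every convex function $h$. □

Examples are centered Gaussian vectors with covariance at most $\sigma^2I$, and averages of arbitrarily dependent copies of $\sigma G$. By Jensen's inequality, for every random variable $W$,
$$\tau\operatorname E[G\mid W]\ \text{ is $\sigma$-dominated whenever }|\tau|\le\sigma.\tag{3}$$

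Dominated noise does little harm to MLD, by which we continue to mean minimum-distance decoding, or to GCD.

**Lemma 11.** *Let $w$ be the minimum Hamming weight in the case of MLD, and the minimum pseudo-weight in the case of GCD. Assume that the decoder has block error probability at most $1/2$ under the noise $\sigma_0G$. Then, under any $\sigma$-dominated noise, its block error probability is at most*
$$\exp\Big(-\tfrac12\Big[\sqrt w\,\big(\sigma^{-1}-\sigma_0^{-1}\big)-\sqrt{2\ln2}\Big]_+^2\Big).$$

*Proof:* See Sec. A.4. □

### 4.2 A Lower Bound for All Message-Passing Rules

Let $\mathbb T_t$ be the computation tree of a $(j,k)$-regular graph after $t$ iterations. Its variable nodes lie on levels $0,\dots,t$, with the root $o$ on level $0$. If the girth exceeds $4t$, its nodes correspond to distinct nodes of the graph.

**Definition 12.** A *$t$-iteration rule* is a measurable function $f$ from received vectors on $\mathbb T_t$ to $\{+1,-1,0\}$ such that
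$$f(y^x)=(-1)^{x_o}f(y)$$
for every valid configuration $x$ of $\mathbb T_t$. The value $0$ means that the root is undecided. We put
$$\varepsilon_t(\sigma)=\inf_f\ \sup_{Z\ \sigma\text{-dominated}}\ \Pr\big(f(\mathbf 1+Z)\ne+1\big).\qquad\square$$

This includes every sign-symmetric message-passing algorithm, whatever its message alphabets, weights, and computational cost.

A *skinny tree* is a set $S$ of variable nodes of $\mathbb T_t$ built as follows. Start with the root. For every selected node and each of its child checks, select exactly one child of that check. The indicator of $S$ is a valid configuration with a one at the root. Therefore
$$f(y)=0\quad\text{for every rule $f$, whenever $y$ vanishes on a skinny tree.}\tag{4}$$
All our lower bounds come from (4). With an additional factor $1/2$ they also hold for non-symmetric or randomized rules, provided that a uniformly random valid configuration is sent.

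Define the bit error rate of GCD on the AWGNC by
$$P_{\rm b}^{\rm GCD}(\mathsf T,\sigma)=\frac1n\operatorname E\big\|\hat\omega(\mathbf 1+\sigma G)\big\|_1 .$$
This is the expected fraction of wrong bits in the winning cover codeword.

**Proposition 13.** *For every $(j,k)$-regular graph $\mathsf T$ of girth greater than $4t$ and every $\sigma>0$,*
$$\varepsilon_t(\sigma)\ \ge\ P_{\rm b}^{\rm GCD}(\mathsf T,\sigma).$$
*A single $\sigma$-dominated noise on $\mathbb T_t$ leaves all $t$-iteration rules undecided with at least this probability.*

*Proof:* See Sec. A.5. □

### 4.3 The Threshold

Let $j,k\ge3$ and $d=j-1$.

**Definition 14.** Put $M_0=0$ and
$$M_s=\max_{1\le q\le k-1}\Big(G_q+\frac1d\sum_{r=1}^dM_{s-1}^{(q,r)}\Big),$$
where the $M_{s-1}^{(q,r)}$ are copies of $M_{s-1}$ and all variables on the right are independent. Let $\kappa=\sup_{s\ge1}\operatorname E M_s/s$ and $\sigma^*=1/\kappa$. □

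**Proposition 15.** *We have $\kappa=\lim_s\operatorname E M_s/s\in(0,\infty)$, and the following hold.*

*(a) If $\sigma<\sigma^*$, there is an $s$ such that $\varepsilon_t(\sigma)\le\exp(-d^{\,t-s}/2)$ for all $t\ge s$. This bound is achieved by the MSA in which check messages are multiplied by $1/d$ and channel values are added only during the first $s$ iterations.*

*(b) If $\sigma>\sigma^*$, there is a $\rho>0$ such that, for every $t$, some $\sigma$-dominated noise on $\mathbb T_t$ leaves all $t$-iteration rules undecided with probability at least $\rho$.*

*Proof:* See Sec. A.6. □

**Corollary 16.** *Consider $(j,k)$-regular graphs, $j,k\ge3$, of length $n\to\infty$ and girth $\Omega(\log n)$, and decoders that apply a $t$-iteration rule at every bit.*

*(a) If $\sigma<\sigma^*$, then $t=O(\log\log n)$ suffices to make the block error probability vanish uniformly over all $\sigma$-dominated noises.*

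*(b) If $\sigma>\sigma^*$, there are a $c>0$ and a $\sigma$-dominated noise on each graph under which every such decoder with $t\le c\ln n$ leaves some bit undecided with probability tending to one.*

*Proof:* See Sec. A.7. □

**Example 17.** For $(3,6)$-regular codes, $\operatorname E M_1=1.1629\ldots$ is the expected maximum of five standard Gaussians. Hence $\sigma^*<0.86$. The numerically determined density-evolution threshold of the SPA is about $0.88$ [3].

Take $\sigma=0.87$ and graphs of logarithmic girth. Under white noise, the SPA decodes the whole block in $O(\log\log n)$ iterations [10]. The same holds at a slightly larger noise level, and the minimum distance grows with the girth. So by Lemma 11, MLD is reliable under every $\sigma$-dominated noise. By Cor. 16, no symmetric message-passing algorithm achieves this within $c\ln n$ iterations. □

## 5 The Relationship to Earlier Work

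**Covers and local algorithms.** Covering maps were used to prove limits of anonymous distributed algorithms by Angluin [11]. Example 3 reflects the familiar fact that distinct labels remove such limits. Ruozzi and Tatikonda [12] use covers to bound message-passing algorithms that certify optimality. Butti and Dalmau [13] show that the constraint languages decidable by anonymous message passing are those decided by the basic linear program.

In [12] and [13] the algorithm must be correct for a prescribed problem. Likewise, Prop. 7(a) would follow at once from [4] for decoders that only ever return maximum-likelihood codewords. We make no such assumption: the linear cost function is part of the conclusion.

**Consistency.** The axiom and its name are modeled on Young's characterization of scoring rules in voting theory [14], where symmetry and consistency also force linearity.

**Common covers.** Lemma 20 below uses the star-gluing method for Leighton's theorem [15], as presented by Woodhouse [16]. For a single map it is the classical completion of an immersion to a cover [17]. We use it to extend many immersions at once, chosen to be equidistributed according to a pseudo-codeword.

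**Skinny trees.** These are Wiberg's minimal deviations [2]. Koetter and Vontobel [6] attached level weights to them in order to prove that linear programming decoding succeeds. The method was sharpened by Arora, Daskalakis, and Steurer [7] and by Halabi and Even [8], who reach $\sigma=0.735$ for $(3,6)$-regular codes. Jian and Pfister [18] study the corresponding weighted MSA. The rule in Prop. 15(a) comes from this line of work, as does the decomposition of a pseudo-codeword into skinny trees used in Sec. A.5 (see also [22]).

Those papers give sufficient conditions for particular decoders. Props. 13 and 15(b) are converses for all rules. They show that, under dominated noise, no rule has a better threshold than the weighted skinny-tree method.

**Robustness.** Moitra, Perry, and Wein [19] showed that seemingly helpful changes to the input can shift reconstruction thresholds on trees. They consider monotone changes in a broadcast model, whereas we use the convex order. Lemma 11 is a routine use of Gaussian concentration, in the spirit of [20].

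## 6 Conclusions

Invariance under covers does not by itself expose a decoder to pseudo-codewords. On uniform graphs it does so as soon as the decision regions are convex, and GCD is then the best decoder on every single input. For regular codes and iterations within the girth, tolerance to dominated noise has a similar effect, with no assumption on the regions.

The limits of these results suggest three questions. First, Sec. 4 says nothing about iterations beyond a quarter of the girth. In particular, it does not claim that the SPA fails when it is allowed to run longer. Secondly, we have not decided whether $\sigma^*$ is strictly below the threshold of GCD, nor what happens at $\sigma=\sigma^*$. Thirdly, for non-uniform graphs it would be interesting to describe all maximal local and consistent decoders.

## A Proofs

### A.1 Proof of Proposition 5

Let $k_1,\dots,k_j$ be the common profile of the variable nodes of $\mathsf T$.

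A *skeleton* is a non-empty finite set $V$ with fixed-point-free involutions $s_1,\dots,s_j$. We regard it as a Tanner graph with variable nodes $V$ and, for each $p$, one degree-two check of color $p$ on each pair $\{v,s_pv\}$. An immersion of a skeleton into $\mathsf T$ is *proper* if it sends checks of color $p$ to checks of degree $k_p$.

The proof has three steps. We realize a pseudo-codeword by a skeleton, we symmetrize the skeleton, and we complete it to a cover.

**Lemma 18.** *For every non-zero rational $\omega\in\mathcal K(\mathsf T)$ there is a skeleton with a proper immersion $\psi$ such that the vector $(|\psi^{-1}(i)|)_i$ is proportional to $\omega$. If $\omega$ is minimal, the skeleton can be chosen connected.*

*Proof:* At each check $c$ write
$$\omega_i=\sum_{i'\in\partial c\setminus\{i\}}\alpha_c(\{i,i'\}),\qquad i\in\partial c,$$
with $\alpha_c\ge0$. The coefficients can be chosen rational. After scaling, they and the $\omega_i$ are integers.

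Take $\omega_i$ copies of each variable node $i$. For each check $c$, perfectly match the copies of its neighbors, using $\alpha_c(\{i,i'\})$ edges between copies of $i$ and copies of $i'$. Label these edges $c$. Then every copy of $i$ meets exactly one edge labeled $c$ for each $c\in\partial i$.

Pass to the bipartite double cover of this multigraph. For each $k$, the edges labeled by checks of degree $k$ form a regular bipartite multigraph, because $\mathsf T$ is uniform. By König's theorem they split into perfect matchings. These matchings are the involutions $s_p$, and the labels define $\psi$.

The fiber sizes of each connected component satisfy the inequalities of $\mathcal K(\mathsf T)$, and they sum to a multiple of $\omega$. If $\omega$ is minimal, each of these vectors is therefore proportional to $\omega$, and we keep one component. □

**Lemma 19.** *For every minimal pseudo-codeword $\omega$ there is a connected skeleton with proper immersions $\psi_1,\dots,\psi_N$, $N\ge2$, such that for all its variable nodes $v$ and all $i$,*
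$$\frac1N\,\big|\{a:\psi_a(v)=i\}\big|=\frac{\omega_i}{\|\omega\|_1}.$$

*Proof:* The extreme rays of $\mathcal K(\mathsf T)$ are rational, so Lemma 18 gives a connected skeleton $V$ and an immersion $\psi$. Let $\Gamma$ be the permutation group generated by $s_1,\dots,s_j$. Left multiplication by the $s_p$ makes $\Gamma$ a connected skeleton.

For each $a\in V$, the map $g\mapsto g(a)$ commutes with the involutions. It therefore defines a color-preserving immersion of $\Gamma$ into $V$. Let $\psi_a$ be its composition with $\psi$, and let $N=|V|$. For fixed $g$ the map $a\mapsto g(a)$ is a bijection, so $\psi_a(g)=i$ for exactly $|\psi^{-1}(i)|$ values of $a$. □

**Lemma 20.** *Let $\psi_1,\dots,\psi_N$ be immersions of a Tanner graph $\mathsf U$ into the uniform graph $\mathsf T$. Assume that for each check $c$ of $\mathsf U$ the checks $\psi_a(c)$ all have the same degree. Then $\mathsf U$ is a subgraph of a Tanner graph $\hat{\mathsf T}$ on which each $\psi_a$ extends to a covering map $\phi_a$.*

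*Proof:* Form an auxiliary graph $\mathsf A$ as follows. Its variable nodes are the $N$-tuples of variable nodes of $\mathsf T$. Its checks are the $N$-tuples of checks of equal degree, and we call this degree the *type* of the check and of its edges. Two tuples are adjacent if they are adjacent in every coordinate.

A *star* at a node $(v_1,\dots,v_N)$ of $\mathsf A$ is a set of incident edges that, for each $a$, projects bijectively onto the edges at $v_a$. Consider any set of edges at a node whose members differ from one another in every coordinate. It extends to a star: at a check because the degrees agree, and at a variable node because the profiles agree.

Let $j_k$ be the multiplicity of $k$ in the profile. An edge of type $k$ lies in
$$A_k=\Big(\frac1{j_k}\prod_{k'}j_{k'}!\Big)^{N-1}\quad\text{and}\quad B_k=\big((k-1)!\big)^{N-1}$$
stars at its variable end and at its check end, respectively.

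Choose a large integer $m$ that is divisible by all $B_k$. Take $m$ copies of each variable star and $mA_k/B_k$ copies of each check star of type $k$. These copies are the nodes of $\hat{\mathsf T}$. Each edge of $\mathsf A$ occurs equally often on the two sides, and we obtain the edges of $\hat{\mathsf T}$ by matching its occurrences. For any choice of these matchings, each coordinate projection is surjective and is bijective on the edges at every node. Since $\mathsf T$ is simple, so is $\hat{\mathsf T}$. Hence the projections are covering maps.

It remains to choose the matchings. The map $(\psi_1,\dots,\psi_N)$ sends the edges at each node of $\mathsf U$ into a star. For large $m$ we can assign distinct copies of such stars to the nodes of $\mathsf U$. Match occurrences first as prescribed by the edges of $\mathsf U$, and then complete the matchings arbitrarily. □

We now prove the proposition. Apply Lemma 19 to each of the finitely many extreme rays. Repeat the lists of immersions until they all have the same length $N$, and apply Lemma 20 to the disjoint union of the skeletons.

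A variable node of a skeleton already has all its $j$ edges inside that skeleton. Hence each check of $\hat{\mathsf T}$ has zero or two neighbors among the variable nodes of a given skeleton. These nodes therefore support a codeword $\hat x$, and (2) follows from Lemma 19. □

### A.2 Proof of Proposition 7

**(a)** Suppose that $\lambda\in\mathcal D(\mathsf T)\setminus\mathcal D_{\rm GCD}(\mathsf T)$. Then $b=-\langle\omega,\lambda\rangle/\|\omega\|_1\ge0$ for some minimal pseudo-codeword $\omega$. Take $\hat{\mathsf T}$, the maps $\phi_a$, and $\hat x$ from Prop. 5. By locality, every $\lambda\circ\phi_a$ lies in $\mathcal D(\hat{\mathsf T})$. By consistency, so does
$$\frac1{1+b}\Big(b\,\mathbf 1+\frac1N\sum_a\lambda\circ\phi_a\Big).$$
By (2) this vector vanishes on the support of $\hat x$, which contradicts (1).

**(b)** We first check that GCD is decisive. Let $\tilde x$ be a codeword in an $M$-cover $\phi:\tilde{\mathsf T}\to\mathsf T$ whose fiberwise average is an optimal vertex for $\lambda$. Fiberwise averaging maps $\mathcal P(\tilde{\mathsf T})$ into $\mathcal P(\mathsf T)$ and divides costs by $M$. Hence $\tilde x$ is optimal for $\lambda\circ\phi$. The polytope $\mathcal P(\tilde{\mathsf T})$ is invariant under $\omega\mapsto|\omega-\tilde x|$, so $\mathbf 0$ is optimal for $(\lambda\circ\phi)^{\tilde x}$. Adding $\eta\mathbf 1$ to this vector, for any $\eta>0$, gives a point of $\mathcal D_{\rm GCD}(\tilde{\mathsf T})$.

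Now let $\mathcal D$ be local, consistent, and decisive, and let $\lambda\in\mathcal D_{\rm GCD}(\mathsf T)$. There are an $M$-cover $\phi:\tilde{\mathsf T}\to\mathsf T$ and a codeword $\tilde x$ such that $(\lambda\circ\phi)^{\tilde x}$ is a limit of points $\mu_r\in\mathcal D(\tilde{\mathsf T})$. By (a), $\langle\tilde x,\mu_r\rangle\ge0$, and therefore $\langle\tilde x,\lambda\circ\phi\rangle\le0$. Since GCD is local, this forces $\tilde x=\mathbf 0$.

Let $\mathsf T'$ be the graph whose nodes are the orderings of the fibers of $\phi$, two orderings being adjacent if they are adjacent entry by entry. It covers $\tilde{\mathsf T}$ through the first entry. The symmetric group on $M$ letters acts on $\mathsf T'$ by automorphisms, transitively on each fiber over $\mathsf T$.

Lift $\mu_r$ to $\mathsf T'$ and average over this group. The result lies in $\mathcal D(\mathsf T')$ and is the lift of a vector $\lambda_r$ on $\mathsf T$. By locality $\lambda_r\in\mathcal D(\mathsf T)$, and $\lambda_r\to\lambda$. So the closure of $\mathcal D(\mathsf T)$ contains the open set $\mathcal D_{\rm GCD}(\mathsf T)$. A convex set contains the interior of its closure. Together with (a), this gives equality.

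**(c)** By connectedness, some check $c$ of $\mathsf T_0$ has neighbors $i,i'$ with different profiles. On each graph of the class, put $w_v=1$ if $v$ has the profile of $i$, and $w_v=2$ otherwise. Covering maps preserve profiles, so
$$\mathcal D_w(\mathsf T)=\{\lambda:(w_v\lambda_v)_v\in\mathcal D_{\rm GCD}(\mathsf T)\}$$
is a local and consistent decoder.

Let $M=2^{k_{\max}}$, where $k_{\max}$ is the largest check degree, and take $M$ copies of every node of $\mathsf T_0$. Give the value one to half of the copies of each variable node. Distribute the even-weight words evenly over the copies of each check. Each position is then one on half of the copies of that check, so we can connect the copies in accordance with these values. This gives an $M$-cover $\mathsf T$ and a codeword $x$. At some copy $\tilde c$ of $c$, the only ones of $x$ are at copies $\tilde\imath,\tilde\imath'$ of $i,i'$.

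Let $\nu$ be $-1$ at $\tilde\imath$, $+1$ at the other neighbors of $\tilde c$, and $0$ elsewhere. The cone inequality at $\tilde c$ shows that $\nu+\eta\mathbf 1\in\mathcal D_{\rm GCD}(\mathsf T)$ for all $\eta>0$. So $\lambda_v=(\nu_v+\eta)/w_v$ defines a point of $\mathcal D_w(\mathsf T)$. But $\langle x,\lambda\rangle=-\frac12+O(\eta)$ is negative for small $\eta$, so $\lambda\notin\mathcal D_{\rm GCD}(\mathsf T)$. □

### A.3 Proof of Proposition 9

We first show that a non-backtracking walk in $\mathsf T$ with a prescribed first step can end in any prescribed directed edge, after any sufficiently large number of steps of the right parity.

Let $W_r$ be the set of possible $r$-th steps and $V_r$ the set of their heads. The nodes in $V_r$ have a common degree $\delta\ge3$. Each edge of $W_r$ has $\delta-1$ successors, and each successor has $\delta-1$ predecessors. Hence $|W_{r+1}|\ge|W_r|$, with equality for all large $r$. Equality means that $W_r$ contains all predecessors of the edges in $W_{r+1}$.

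Since $\delta\ge3$, any two edges entering a node share a successor. So for large $r$, the set $W_r$ consists of all edges entering $V_r$, and $W_{r+1}$ consists of all edges leaving $V_r$. The set $W_{r+1}$ also consists of all edges entering $V_{r+1}$. Thus $V_r\cup V_{r+1}$ is closed under adjacency, and the claim follows from connectedness.

Take the skeleton $\mathsf U$ and the immersions $\psi_a$ that Lemma 19 gives for $\omega$. Fix a check $c$ of $\mathsf U$. For each $a$, choose an edge $e_a$ at $\psi_a(c)$ other than the images of the two edges at $c$. Also fix a cycle of $\mathsf T$, a variable node $z$ on it, and an edge $e$ at $z$ that is not on the cycle. By the claim there are non-backtracking walks of one common length, the $a$-th of which leaves $\psi_a(c)$ along $e_a$ and enters $z$ along $e$.

Attach to $c$ a path of this length that ends in a new copy of the cycle. Extend $\psi_a$ by the $a$-th walk on the path and by the identity on the cycle. The extended maps are immersions. Apply Lemma 20, and let $\hat{\mathsf T}$ be the component that contains the enlarged graph. It still covers $\mathsf T$, because $\mathsf T$ is connected. All the $\phi_a$ agree on an edge $e^*$ of the new cycle.

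Take $L$ copies of $\hat{\mathsf T}$ and cyclically permute the check ends of the $L$ copies of $e^*$. The resulting graph $\mathsf T_L$ is connected, because $e^*$ lies on a cycle. Its length is proportional to $L$, and each copy of $\mathsf U$ supports a codeword. For every $\mathbf a\in\{1,\dots,N\}^L$, using $\phi_{a_l}$ on the $l$-th copy defines a covering map $\phi_{\mathbf a}$. Hence $\lambda\circ\phi_{\mathbf a}\in\mathcal D(\mathsf T_L)$.

Suppose that a convex subset of $\mathcal D(\mathsf T_L)$ contains these lifts for all $\mathbf a$ in a set $B$. If some coordinate $l$ took all $N$ values on $B$, an average of $N$ lifts would vanish on the $l$-th copy of $\mathsf U$, contradicting (1). Hence $|B|\le(N-1)^L$, and at least $(N/(N-1))^L$ convex sets are needed. □

### A.4 Proof of Lemma 11

We use Gaussian concentration [21, Thm. 5.5]: if $\Phi$ is $L$-Lipschitz, then
$$\operatorname E e^{\theta(\Phi(G)-\operatorname E\Phi(G))}\le e^{\theta^2L^2/2}\qquad\text{for all real }\theta.\tag{5}$$
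A standard consequence is that the expected maximum of $q$ copies of $\Phi(G)$ is at most $\operatorname E\Phi(G)+L\sqrt{2\ln q}$.

Let $\Phi$ be a maximum of finitely many linear forms, each of Euclidean norm at most $L$. For $\theta\ge0$ the function $e^{\theta\Phi}$ is convex. So Markov's inequality and (5) give, for every $\sigma$-dominated $Z$,
$$\Pr\big(\Phi(Z)\ge u\big)\le\exp\Big(-\frac{[u/\sigma-\operatorname E\Phi(G)]_+^2}{2L^2}\Big).\tag{6}$$

Now take $\Phi(z)=\max_\omega\langle\omega,-z\rangle/\|\omega\|_1$. Here $\omega$ ranges over the non-zero codewords for MLD and over the minimal pseudo-codewords for GCD. Then $L=w^{-1/2}$, and decoding fails exactly when $\Phi(Z)\ge1$. By assumption $\Pr(\Phi(G)<1/\sigma_0)\ge1/2$. The lower tail bound from (5) then gives $\operatorname E\Phi(G)\le1/\sigma_0+L\sqrt{2\ln2}$. Apply (6) with $u=1$. □

### A.5 Proof of Proposition 13

For a vector $y$ on $\mathbb T_t$ and a skinny tree $S$, let $\bar y_\ell(S)$ be the average of $y$ over the nodes of $S$ on level $\ell$.

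**Lemma 21.** *Let $G$ be a standard Gaussian vector on $\mathbb T_t$. Let $S$ be a random set that is either empty or a skinny tree, and assume that the law of $(G,S)$ is invariant under the automorphisms of the rooted tree. Then, for every $u\in S$ on level $\ell$,*
$$\operatorname E[G_u\mid S]=\operatorname E\big[\bar G_\ell(S)\mid S\ne\emptyset\big].$$

*Proof:* The automorphisms act transitively on the pairs $(S_0,u)$ in which $S_0$ is a skinny tree and $u\in S_0$ lies on level $\ell$. So $\operatorname E[G_u\mid S=S_0]$ is the same for all such pairs. Average over $u$ and $S_0$. □

For each non-zero vertex of $\mathcal P(\mathsf T)$, fix a skeleton and an immersion as in Lemma 18. Let $\Lambda=\mathbf 1+\sigma G$ on $\mathsf T$. Let $\omega=\hat\omega(\Lambda)$, which is almost surely a unique vertex, and let $\psi$ be its immersion if $\omega\neq\mathbf 0$. Since $\mathbf 0$ is feasible, $\langle\omega,\Lambda\rangle\le0$.

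Independently of $G$, choose a uniform variable node $I$ and a uniform isomorphism $\vartheta$ from $\mathbb T_t$ to the computation tree rooted at $I$. By the girth assumption, $G'=G\circ\vartheta$ is a standard Gaussian vector.

With probability $1-\omega_I$, put $S=\emptyset$. Otherwise choose $v$ uniformly in $\psi^{-1}(I)$. The non-backtracking walks from $v$ in the skeleton are mapped by $\psi$ onto a skinny tree rooted at $I$. Let $S$ be the preimage of this tree under $\vartheta$. Then
$$\Pr(S\ne\emptyset)=P_{\rm b}^{\rm GCD}(\mathsf T,\sigma),$$
and we may assume that this number is positive. The law of $(G',S)$ is invariant under automorphisms, because $\vartheta$ is uniform.

Given $G$ and the event $S\ne\emptyset$, the node $v$ is uniform on the skeleton. The nodes of $S$ on level $\ell$ correspond to the points $s_{p_\ell}\cdots s_{p_1}v$ in which consecutive colors differ. Each such product is a permutation, so each of these points is uniform too. Hence, for every $\ell$,
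$$\operatorname E\big[\,(1+\sigma\bar G'_\ell(S))\,\mathbb 1_{S\ne\emptyset}\ \big|\ G\,\big]=\frac{\|\omega\|_1}{n}\cdot\frac{\langle\omega,\Lambda\rangle}{\|\omega\|_1}=\frac{\langle\omega,\Lambda\rangle}{n},$$
where both ends vanish if $\omega=\mathbf 0$.

Put $b=-\operatorname E\langle\omega,\Lambda\rangle/\operatorname E\|\omega\|_1\ge0$. Lemma 21 gives $\sigma\operatorname E[G'_u\mid S]=-(1+b)$ for all $u\in S$. Therefore
$$Z=\frac{\sigma}{1+b}\operatorname E[G'\mid S]$$
equals $-1$ on $S$, and it is $\sigma$-dominated by (3). By (4), every rule is undecided whenever $S\ne\emptyset$. □

### A.6 Proof of Proposition 15

A *branch* of depth $s$ consists of a check together with the $s$ levels of variable nodes below it. Unrolling the recursion shows that $M_s$ is the maximum, over the skinny subtrees of a branch, of the sum of the $s$ level averages of $G$. Each of these linear forms has squared norm $\sum_{r<s}d^{-r}\le2$. By the consequence of (5),
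$$\operatorname E M_s\le\operatorname E M_{s-1}+2\sqrt{\ln(k-1)},$$
so $\kappa<\infty$. Also $\kappa\ge\operatorname E M_1>0$, since $k\ge3$.

Optimizing the top $s$ levels first and the next $s'$ levels afterwards shows that $\operatorname E M_{s+s'}\ge\operatorname E M_s+\operatorname E M_{s'}$. By Fekete's lemma, $\kappa$ is the stated limit.

**(a)** Put $C=5\sqrt{\ln(k-1)}$, and choose $s$ with $s/\sigma-\kappa s-C\ge1$. Give a node on level $\ell$ the weight $1/(jd^{\ell-1})$ if $\ell>t-s$, and the weight $0$ otherwise. Call these weights $w_u$. The cost of a valid configuration $x$ is $\sum_uw_ux_uy_u$.

Let $f(y)$ be the sign of the minimum cost with $x_o=1$ minus the minimum cost with $x_o=0$. This is a $t$-iteration rule, and it is the rule computed by the MSA described in the proposition.

The support of any valid configuration with $x_o=1$ contains a skinny tree. Removing that tree leaves a valid configuration with $x_o=0$. Hence $f(y)=+1$ if all skinny trees have positive cost. So $f(\mathbf 1+Z)\ne+1$ implies $\Phi(Z)\ge s$, where
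$$\Phi(z)=\max_S\sum_{\ell=t-s+1}^t\big(-\bar z_\ell(S)\big).$$
These linear forms have squared norm $\sum_{\ell>t-s}1/(jd^{\ell-1})\le d^{-(t-s)}$.

It remains to bound $\operatorname E\Phi(G)$. Put $M'_0=M_s$. Let $M'_r$ be the maximum of $k-1$ independent averages, each of $d$ independent copies of $M'_{r-1}$. Then $\Phi(G)$ is distributed as an average of $j$ copies of $M'_{t-s}$. Each average in the definition of $M'_r$ is a $\sqrt{2d^{-r}}$-Lipschitz function of the Gaussians. Hence
$$\operatorname E\Phi(G)\le\operatorname E M_s+\sum_{r\ge1}\sqrt{2d^{-r}}\sqrt{2\ln(k-1)}\le\kappa s+C.$$
Now apply (6) with $u=s$.

**(b)** Choose $s$ with $m=\operatorname E M_s/s\ge1/\sigma$. Put independent standard Gaussians $G$ on the infinite computation tree, and let $J$ be independent of them and uniform on $\{1,\dots,s\}$.

Grow a skinny tree from the root as follows. On levels $1,\dots,J-1$, choose uniformly at random. From level $J$ on, proceed in blocks of $s$ levels. In each branch of depth $s$ that hangs from the part already chosen, take the almost surely unique maximizer in the definition of $M_s$. Let $S$ be the part of the result that lies in $\mathbb T_t$. The law of $(G,S)$ is invariant under automorphisms.

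The Gaussians in a block are independent of the earlier choices. So the expected level average at position $p$ of a block is a number $m_p$ that depends only on $p$, and $m_1+\dots+m_s=\operatorname E M_s$. Each level $\ell\ge s$ has a uniformly distributed position in its block. By Lemma 21,
$$\operatorname E[G_u\mid S]=m\qquad\text{for all }u\in S\text{ on levels }\ell\ge s.$$

On the levels below $s$, replace $G$ by fresh Gaussians that are independent of $(G,S)$. Call the resulting standard Gaussian vector $\tilde G$. Choose a real number $\xi$ such that a standard Gaussian conditioned to exceed $\xi$ has mean $m$. This is possible because $m>0$. Let $F$ be the event that all the fresh Gaussians exceed $\xi$. Their number is bounded independently of $t$, so $\Pr(F)\ge\rho$ for some $\rho>0$ that does not depend on $t$.

By (3), the noise
$$Z=-\frac1m\operatorname E[\tilde G\mid S,\mathbb 1_F]$$
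is $\sigma$-dominated. On the event $F$ it equals $-1$ on all of $S$. Now apply (4). □

### A.7 Proof of Corollary 16

**(a)** The restriction of a dominated vector to a subset of the coordinates is dominated. Take $t=s+\lceil\log_d(4\ln n)\rceil$, which is less than a quarter of the girth for large $n$. By Prop. 15(a), each bit fails with probability at most $n^{-2}$. Apply the union bound.

**(b)** Choose $c$ so small that $t=\lfloor c\ln n\rfloor$ is less than a quarter of the girth and satisfies $(jk)^{2t}\le\sqrt n$. At most $(jk)^{2t}$ variable nodes lie within graph distance $4t$ of a given one. So we can greedily choose at least $\sqrt n$ roots whose computation trees of depth $t$ are disjoint.

Put independent copies of the noise from Prop. 15(b) on these trees, and zero noise elsewhere. The resulting vector again has the form (3), so it is $\sigma$-dominated. With probability at least $1-(1-\rho)^{\sqrt n}$, the received vector vanishes on a skinny tree at one of the roots. By (4), every rule with at most $t$ iterations leaves that root undecided. □
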